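\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\title{\LARGE \bf Approximation Schemes for Multi-Agency Recovery of Infrastructure with Ordered Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study an authority that divides damaged, deteriorating components among repair agencies under a budget, aiming to have as many as possible restored before they fail. Gehlot, Sundaram and Ukkusuri gave a $1/2$-optimal policy when the rates do not depend on the component, repair is no faster than deterioration, divisibility conditions hold, and all agencies charge the same cost. We give a polynomial-time $(1-\varepsilon)$-optimal policy for every fixed $\varepsilon>0$, assuming only that the components can be split into a fixed number of groups, each ordered from easiest to hardest to save. The number of agencies, their costs, and the relative sizes of the repair and deterioration rates are arbitrary. Under the earlier conditions on rates and divisibility, but with arbitrary costs, a second polynomial-time policy restores at least $J^*-2\sqrt{J^*}-1$ components, where $J^*$ is the optimum. Finally, we show that the earlier setting is strongly NP-hard, and that with unboundedly many groups there is no polynomial-time approximation scheme unless P $=$ NP.
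\end{abstract}

\section{Introduction}
Roads, pipes and power lines that are damaged in a disaster often keep degrading while they wait for repair, and those that wait too long are lost. An authority that hires several agencies for the recovery must therefore decide which components to pay for, who should repair each of them, and in what order.

The papers \cite{gehlot2019,gehlot_tac} introduced a model of this process for one agency, and \cite{gehlot_inter} added precedence constraints. The paper \cite{source} formulated the problem with multiple agencies and a budget. It gave an optimal policy when the repair rates exceed the deterioration rates by a factor of roughly the number of components. For repair that is no faster than deterioration, Theorem 2 of \cite{source} states that giving the healthiest waiting component to a free agency is $1/2$-optimal, provided that the rates are the same for all components, certain divisibility conditions hold, and the costs are equal. Examples in \cite{source} show that this guarantee fails for unequal costs or component-dependent rates, and the range of rates between the two regimes was left open. We are not aware of any later improvement of the factor $1/2$.

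The allocation step resembles packing. Approximation schemes are known for multiple knapsacks \cite{chekuri}, for some packing problems with norm budgets \cite{aleman}, and, in the asymptotic sense, for vector packing when the items form a constant number of totally ordered sets \cite{caprara}. We take our ordering condition from \cite{caprara} and the technique of linear grouping from \cite{fernandez}. In those problems, however, it is easy to check whether a set of items fits. Here, an agency may have to alternate among its components for exponentially many time-steps, and much of our work goes into testing what one agency can repair.

\subsection{Our contributions}
First, we replace the factor $1/2$ by $1-\varepsilon$, in polynomial time for each fixed $\varepsilon>0$, on all instances whose components split into a fixed number of ordered groups (Theorem \ref{thm:main}). One group suffices when the rates do not depend on the component. The other three hypotheses of Theorem 2 of \cite{source} are dropped, so the result includes the intermediate range of rates. Second, under the hypotheses of that theorem other than equal costs, we obtain a reward of at least $J^*-2\sqrt{J^*}-1$ in polynomial time (Theorem \ref{thm:additive}). In that setting we also obtain the factor $1-\varepsilon$ with a running time whose degree does not depend on $\varepsilon$. Third, we show that unless P $=$ NP, one can neither take $\varepsilon=0$ nor omit the bound on the number of groups (Theorem \ref{thm:hard}).

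The next section states the problem, and the three sections after it prove these results in turn.

\section{Problem Statement}
We use the model of \cite{source}. The components, or \textit{nodes}, form a set $\mathcal{V}=\{1,\ldots,N\}$, and the agencies, or \textit{entities}, form a set $\mathcal{W}=\{1,\ldots,M\}$. Node $j$ has health $v_t^j\in[0,1]$ at time-step $t\in\{0,1,\ldots\}$, with $v_0^j\in(0,1)$. At time $0$, the authority allocates disjoint sets $\mathcal{U}_h\subseteq\mathcal{V}$ to the entities. Entity $h$ charges $c_h\ge0$ per node, and the allocation must satisfy $\sum_h c_h|\mathcal{U}_h|\le\beta$ for a budget $\beta\in[0,\infty]$. In each time-step, an entity targets one of its nodes. If $v_t^j\in(0,1)$, then
\begin{equation}\label{eq:dynamics}
v_{t+1}^j=\begin{cases}
\min(1,v_t^j+\Delta_{inc}^{j,h}) & \text{if $h$ targets $j$},\\
\max(0,v_t^j-\Delta_{dec}^{j}) & \text{if $j$ is not targeted}.
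\end{cases}
\end{equation}
The values $1$ (\textbf{permanent repair}) and $0$ (\textbf{permanent failure}) are absorbing. A \textit{policy} consists of an allocation and a repair sequence for each entity. Its \textit{reward} is the number of nodes that reach health $1$.

\begin{problem}\label{problem}
Given the initial health values, positive rates, costs and budget, find a policy of maximum reward among those that respect the budget.
\end{problem}

We write $J^*$ for the maximum, and call a policy that respects the budget $\alpha$\textit{-optimal} if its reward is at least $\alpha J^*$. All finite data are rational and written in binary. Since sequences can be exponentially long, our algorithms output each one either as a list of nodes with durations or as an explicit rule that finds the next target in polynomial time.

The new health in \eqref{eq:dynamics} is nondecreasing in the old health, including at $0$ and $1$, and targeting a node never lowers it. We may therefore let entities idle, as idle steps can be filled arbitrarily. A set is \textit{repairable} by $h$ if some sequence of $h$ permanently repairs all its nodes. Subsets of repairable sets are repairable. An allocation is \textit{admissible} if it respects the budget and each $\mathcal{U}_h$ is repairable by $h$. Thus $J^*$ is the largest number of nodes in an admissible allocation. A sequence is \textit{non-jumping} if it never leaves a node before permanently repairing it.

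\begin{definition}
Node $i$ \textbf{dominates} node $j$ if $v_0^i\ge v_0^j$, $\Delta_{dec}^i\le\Delta_{dec}^j$, and $\Delta_{inc}^{i,h}\ge\Delta_{inc}^{j,h}$ for all $h$. They have the same \textbf{type} if equality holds throughout. A \textbf{chain} is a list of nodes in which each dominates the next. The \textbf{width} of an instance is the least number of chains that partition $\mathcal{V}$.
\end{definition}

A smallest partition into chains can be found by bipartite matching \cite{fulkerson}. If the rates do not depend on the node, the width is $1$. If the nodes fall into $\kappa$ classes (say roads, pipes and power lines) with common rates in each class, the width is at most $\kappa$, whatever the initial health values. The width is also $1$ if the rates are all different but nodes with lower health deteriorate faster and are repaired more slowly.

\begin{lemma}\label{lem:replace}
Suppose a sequence of entity $h$ permanently repairs $j$, and $i$ dominates $j$. Then targeting $i$ in place of $j$ permanently repairs $i$.
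\end{lemma}
\begin{proof}
The update \eqref{eq:dynamics} is nondecreasing in the health and the repair rate, and nonincreasing in the deterioration rate. By induction on $t$, the health of $i$ in the new sequence is at least that of $j$ in the old one.
\end{proof}

\section{Policies for Instances of Bounded Width}
In this section we assume nothing about the relative sizes of the rates. We begin with one entity and few types, and then reduce the allocation problem to that case.

\subsection{Testing which sets can be repaired by a single entity}
Fix an entity $h$ and a set $\mathcal{S}$ of $k\ge1$ nodes. For $j\in\mathcal{S}$, let
\[
p_j=1+\frac{\Delta_{inc}^{j,h}}{\Delta_{dec}^j},\quad
a_j=\frac{1-v_0^j}{\Delta_{dec}^j},\quad
s_j=\frac{v_0^j}{\Delta_{dec}^j}.
\]
Let $Q$ be the product of the denominators of all these numbers, and let $b_j=s_j+1-1/Q\ge1$. Targeting $j$ in time-step $t-1$ is called a \textit{visit} to $j$ that ends at time $t$.

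\begin{lemma}\label{lem:visits}
Let the visits to $j$ end at times $e_1<e_2<\cdots$. Then $j$ is permanently repaired if and only if, for some $m\ge1$,
\begin{equation}\label{eq:visits}
e_i\le b_j+(i-1)p_j\ \ (i\le m),\qquad e_m\le mp_j-a_j.
\end{equation}
\end{lemma}
\begin{proof}
Let $x(t)$ count the visits that end by time $t$. The health of $j$ equals $\tilde v(t)=\Delta_{dec}^j(s_j+x(t)p_j-t)$ until this quantity first leaves $(0,1)$. The first condition in \eqref{eq:visits} says that $\tilde v(e_i-1)>0$ for $i\le m$, because $s_j+(i-1)p_j$ is a multiple of $1/Q$. As $\tilde v$ rises during visits and falls otherwise, this is equivalent to $\tilde v>0$ on $\{0,\ldots,e_m\}$. The second condition says that $\tilde v(e_m)\ge1$.
\end{proof}

We can now describe repairability by deadlines, in the manner of the processor demand criterion for real-time tasks \cite{baruah}. A \textit{plan} is an integer vector $(m_j)_{j\in\mathcal{S}}$ such that $C_j:=m_jp_j-a_j\ge0$ for all $j$. It prescribes $m_j\ge1$ visits to $j$, of which the $i$th has deadline $\min\{b_j+(i-1)p_j,C_j\}$. For real $t\ge0$, let
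\[
f_j(t)=|\{i\ge1: b_j+(i-1)p_j\le t\}|.
\]
Since $b_j+m_jp_j>C_j$, we have $f_j(C_j)\le m_j$. The number of visits to $j$ that are due by time $t$ is therefore
\[
D_j(t)=\begin{cases}f_j(t)&\text{if }t<C_j,\\ m_j&\text{if }t\ge C_j,\end{cases}
\]
and it satisfies
\begin{equation}\label{eq:Dbounds}
f_j(\min\{t,C_j\})\le D_j(t)\le t/p_j+a_j+1.
\end{equation}
A plan is \textit{feasible} if $\sum_{j\in\mathcal{S}}D_j(t)\le t$ for all real $t\ge0$.

Let $\Lambda$ be the product of the numerators of the $p_j$, so that each $\Lambda/p_j$ is a positive integer. Put
\[
H=\textstyle\sum_{j\in\mathcal{S}}(a_j+b_j),\qquad T=k(H+1)\Lambda^k.
\]
Note that $\log T$ is polynomially bounded in the input size.

\begin{lemma}\label{lem:plan}
If a plan is feasible, making its visits in order of deadline permanently repairs $\mathcal{S}$. Conversely, if $\mathcal{S}$ is repairable, it has a feasible plan with $m_j\le C_j\le T$ for all $j$.
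\end{lemma}
\begin{proof}
Sort the visits of a feasible plan by deadline, keeping those to the same node in their natural order. If the $r$th has deadline $t$, then $r\le\sum_jD_j(t)\le t$. All deadlines are thus met, and Lemma \ref{lem:visits} applies.

If a sequence repairs $\mathcal{S}$, Lemma \ref{lem:visits} gives a plan whose deadlines it meets. At most $t$ visits can end by time $t$, so this plan is feasible. Now choose a feasible plan minimizing $\sum_jm_j$, number the nodes so that $C_1\le\cdots\le C_k$, and put $C_0=0$. Feasibility at $C_r$ gives $\sum_{j\le r}m_j\le C_r$. It suffices to prove
\begin{equation}\label{eq:gap}
C_{r+1}<\Lambda(C_r+H+1),\qquad 0\le r<k,
\end{equation}
since then $C_r\le r(H+1)\Lambda^r$ by induction.

Suppose \eqref{eq:gap} fails for $r$, and let $\theta=\Lambda(C_r+H)$. For each $j>r$, lower $m_j$ by $\Lambda/p_j$. This lowers $C_j$ by $\Lambda$, to a value that is still at least $\theta$. The demands $D'_j$ of the new plan agree with $D_j$ for $t<\theta$. Let $t\ge\theta$, and let $\rho=\sum_{j>r}1/p_j$, which is a multiple of $1/\Lambda$.

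If $\rho<1$, then $\rho\le1-1/\Lambda$, and \eqref{eq:Dbounds} gives
\[
\textstyle\sum_jD'_j(t)\le C_r+H+\rho t\le\theta/\Lambda+t-t/\Lambda\le t.
\]
Suppose $\rho\ge1$. Since $t\ge b_j$, we have $f_j(t+\Lambda)=f_j(t)+\Lambda/p_j$. Hence $D'_j(t)=D_j(t+\Lambda)-\Lambda/p_j$ for $j>r$, while $D'_j(t)=m_j=D_j(t+\Lambda)$ for $j\le r$. Thus $\sum_jD'_j(t)\le t+\Lambda-\rho\Lambda\le t$. In both cases the new plan is feasible, contradicting minimality.
\end{proof}

For small sets, we use the following result of Barvinok and Woods (Theorem 1.7, Corollary 3.7 and Theorem 2.6 of \cite{barvinok}).

\begin{lemma}\label{lem:bw}
Fix $d$, $k\le d$ and $r$. Given rational polytopes $P_1,\ldots,P_r\subset\mathbb{R}^d$, one can count in polynomial time the points in the projection of $\bigcup_i(P_i\cap\mathbb{Z}^d)$ onto the first $k$ coordinates.
\end{lemma}

\begin{lemma}\label{lem:small}
For fixed $k$, one can decide in polynomial time whether $\mathcal{S}$ is repairable, and if so find a feasible plan.
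\end{lemma}
\begin{proof}
By Lemma \ref{lem:plan}, it suffices to search the box $a_j/p_j\le m_j\le T$. We claim that a plan is infeasible if and only if there are disjoint $\mathcal{A},\mathcal{B}\subseteq\mathcal{S}$, a multiple $t\ge0$ of $1/Q$, and integers $z_j$, zero outside $\mathcal{B}$, such that
\begin{gather*}
m_jp_j-a_j\le t\quad(j\in\mathcal{A}),\\
1\le z_j\le m_j,\quad b_j+(z_j-1)p_j\le t\quad(j\in\mathcal{B}),\\
\textstyle\sum_{j\in\mathcal{A}}m_j+\sum_{j\in\mathcal{B}}z_j\ge t+1/Q.
\end{gather*}
These conditions exhibit more than $t$ visits due by time $t$. Conversely, all deadlines are multiples of $1/Q$, so an infeasible plan has a violation at such a multiple $t$. Take $\mathcal{A}=\{j:C_j\le t\}$, let $\mathcal{B}$ contain the other nodes with $f_j(t)\ge1$, and put $z_j=f_j(t)$ on $\mathcal{B}$. This proves the claim.

For $m$ in any sub-box, each of the $3^k$ pairs $(\mathcal{A},\mathcal{B})$ defines a polytope in the $2k+1$ integer variables $(m,Qt,z)$. Lemma \ref{lem:bw} counts the infeasible plans in the sub-box, and so decides whether it contains a feasible one. Repeated bisection finds such a plan with $O(k\log T)$ counts.
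\end{proof}

For large sets, we give up a small fraction of the nodes and use the time saved to make the remaining visits in a few batches. Fix a rational $\delta\in(0,1)$. From each type that has $n$ nodes in $\mathcal{S}$, delete the $\lceil\delta n\rceil$ nodes of largest index, and call the remaining set $\mathcal{S}'$.

Let $\gamma_0=0$ and $\gamma_{r+1}=\lfloor(1+\delta)(\gamma_r+1)\rfloor$. Let $\hat f_j(t)$ be the least $\gamma_r$ that is at least $f_j(t)$. An integer exceeding $\gamma_r$ is at least $\gamma_r+1$, so
\begin{equation}\label{eq:round}
f_j(t)\le\hat f_j(t)\le(1+\delta)f_j(t).
\end{equation}
Let $0=t_0<t_1<\cdots<t_R=T+1$ list the numbers $0$, $T+1$, and all $b_j+\gamma_rp_j<T+1$ with $j\in\mathcal{S}'$, $r\ge0$. Since $\gamma_r+1\ge(1+\delta)^r$, we have $R=O(k\delta^{-1}\log T)$. Put $\phi_{j,\ell}=\hat f_j(t_\ell)$. Then $\phi_{j,0}=0$, and
\begin{equation}\label{eq:safe}
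t_{\ell+1}\le b_j+\phi_{j,\ell}\,p_j\qquad(j\in\mathcal{S}',\ \ell<R).
\end{equation}
Indeed, the right side exceeds $t_\ell$ because $f_j(t_\ell)\le\phi_{j,\ell}$, and it is either in the list or at least $T+1$.

\begin{algorithm}
\caption{Repairing $\mathcal{S}'$ in batches}\label{alg:batch}
A state is a pair $(\mathcal{B},\ell)$, where $\mathcal{B}\subseteq\mathcal{S}'$ is the set of unfinished nodes and $0\le\ell<R$. Start in $(\mathcal{S}',0)$ with clock $\tau=0$. Every visit adds $1$ to the clock. There are two kinds of moves from $(\mathcal{B},\ell)$ with clock $\tau$. Each is allowed only if the resulting clock is at most $t_{\ell+1}$.
\begin{itemize}
\item \textit{Advance} (if $\ell+1<R$). Make $\phi_{j,\ell+1}-\phi_{j,\ell}$ visits to each $j\in\mathcal{B}$, and go to $(\mathcal{B},\ell+1)$.
\item \textit{Finish} $j$, where $j$ has the least index of its type in $\mathcal{B}$. Make $y$ visits to $j$, where $y\ge0$ is the least integer with $\tau+y\le(\phi_{j,\ell}+y)p_j-a_j$, and go to $(\mathcal{B}\setminus\{j\},\ell)$.
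\end{itemize}
Compute the least attainable clock of each state by dynamic programming. If a state with $\mathcal{B}=\emptyset$ is reached, return the corresponding sequence. Otherwise reject.
\end{algorithm}

\begin{lemma}\label{lem:large}
Suppose $\mathcal{S}$ has at most $q$ types. For fixed $q$ and $\delta$, Algorithm \ref{alg:batch} takes polynomial time. Any sequence it returns permanently repairs $\mathcal{S}'$, and it returns one whenever $\mathcal{S}$ is repairable.
\end{lemma}
\begin{proof}
At most $(k+1)^qR$ states are reachable, and the moves are acyclic. In a finishing move,
\[
y=\max\left\{0,\left\lceil\frac{\tau+a_j-\phi_{j,\ell}\,p_j}{p_j-1}\right\rceil\right\}.
\]
The new clock is thus nondecreasing in $\tau$ for both moves, so keeping only the least clock of each state loses nothing. This proves the first assertion.

In state $(\mathcal{B},\ell)$, each $j\in\mathcal{B}$ has had exactly $\phi_{j,\ell}$ visits. A visit to $j$ in the next move is its $i$th for some $i>\phi_{j,\ell}$. It ends by $t_{\ell+1}$, which is at most $b_j+(i-1)p_j$ by \eqref{eq:safe}. The move finishing $j$ ensures the second condition of \eqref{eq:visits} with $m=\phi_{j,\ell}+y$, and $m\ge1$ because $a_j>0$. Lemma \ref{lem:visits} gives the second assertion.

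Now suppose $\mathcal{S}$ is repairable, and take a plan from Lemma \ref{lem:plan}. Nodes of one type are interchangeable, so we may assume that $C_j$ is nondecreasing in $j$ within each type. If $j$ is kept and $i$ is a deleted node of the same type, then $C_j\le C_i$, so $f_j(\min\{t,C_j\})\le D_i(t)$ by \eqref{eq:Dbounds}. A type with $n$ nodes has at most $n$ kept nodes and at least $\delta n$ deleted ones. Summing over the types gives, for all $t\ge0$,
\begin{equation}\label{eq:slack}
\sum_{j\in\mathcal{S}'}\big[D_j(t)+\delta f_j(\min\{t,C_j\})\big]\le\sum_{j\in\mathcal{S}}D_j(t)\le t.
\end{equation}

Give the advance to level $\ell$ the \textit{date} $t_\ell$, and give the move finishing $j\in\mathcal{S}'$ the date $C_j$. Make the moves in order of date until $\mathcal{B}$ is empty. In a tie, advance first and then finish nodes in order of index. Since $C_j<t_R$, a move from level $\ell$ has its date in $[t_\ell,t_{\ell+1}]$. Put $\hat m_j=\max\{m_j,\hat f_j(C_j)\}$ and
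\[
\Psi(\mathcal{B},\ell)=\sum_{j\in\mathcal{S}'\setminus\mathcal{B}}\hat m_j+\sum_{j\in\mathcal{B}}\phi_{j,\ell}.
\]
Consider the state $(\mathcal{B},\ell)$ after a move of date $t$. A finished node has $C_j\le t$ and, by \eqref{eq:round}, $\hat m_j\le m_j+\delta f_j(C_j)$. An unfinished node has $t_\ell\le t\le C_j$ and $\phi_{j,\ell}\le(1+\delta)f_j(t)$. Each term of $\Psi$ is therefore at most the corresponding bracket in \eqref{eq:slack}, so $\Psi\le t$.

We show by induction that the clock never exceeds $\Psi$. Both start at $0$, and an advance increases them equally. Finishing $j$ increases $\Psi$ by $y'=\hat m_j-\phi_{j,\ell}\ge0$, to a value at most $C_j$. Hence
\[
\tau+y'\le C_j\le(\phi_{j,\ell}+y')p_j-a_j,
\]
so the move uses $y\le y'$ visits, completing the induction. The clock after each move is thus at most its date. All the moves are allowed, and the algorithm does not reject.
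\end{proof}

\begin{proposition}\label{prop:test}
Fix $q$ and $\delta$. There is a polynomial-time test that takes an entity $h$ and a set $\mathcal{S}$ with at most $q$ types, and accepts whenever $\mathcal{S}$ is repairable by $h$. Whenever it accepts, it returns a subset of at least $(1-2\delta)|\mathcal{S}|$ nodes and a sequence of $h$ that permanently repairs them.
\end{proposition}
\begin{proof}
Accept the empty set. If $1\le k\le q/\delta$, use Lemmas \ref{lem:small} and \ref{lem:plan}. Otherwise use Lemma \ref{lem:large}, noting that $|\mathcal{S}'|\ge(1-\delta)k-q\ge(1-2\delta)k$.
\end{proof}

\subsection{Allocating nodes to multiple entities}
We reduce the number of types by linear grouping \cite{fernandez,caprara}. Number the nodes of a chain $1,2,\ldots$ in their listed order, and take integers $1\le g\le K$ with $K$ at most its length. The \textit{$(K,g)$-rounding} of the chain keeps the nodes $i=1,\ldots,K-g+1$, and gives node $i$ the initial health and rates of node $g\lceil i/g\rceil$. Since
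\begin{equation}\label{eq:group}
i\le g\lceil i/g\rceil\le i+g-1\le K,
\end{equation}
there are at most $K/g$ types among the rounded nodes. For $K=0$, the rounding is empty.

\begin{lemma}\label{lem:group}
Partition $\mathcal{V}$ into chains, and apply a $(K_u,g_u)$-rounding to the $u$th chain. Any sequence that permanently repairs a set of rounded nodes also repairs the original nodes. Moreover, if some admissible allocation has exactly $K_u$ nodes from the $u$th chain for every $u$, then there is an admissible allocation of all the rounded nodes.
\end{lemma}
\begin{proof}
By \eqref{eq:group}, every node dominates its rounded version, so the first claim follows from Lemma \ref{lem:replace}. For the second, consider the allocated nodes of one chain in order. The $(i+g-1)$th of them has position at least $i+g-1$, and so is dominated by rounded node $i$. Replace it by that node for each $i$, and discard the first $g-1$ allocated nodes. Doing this in all chains keeps every set repairable and does not increase the cost.
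\end{proof}

Algorithm \ref{alg:alloc} represents a set of rounded nodes by the vector $y$ of its numbers of nodes of each type. We write $|y|$ for the sum of the entries.

\begin{algorithm}
\caption{Allocation for instances of bounded width}\label{alg:alloc}
Partition $\mathcal{V}$ into as few chains as possible. For every integer vector $(K_u)$ with $K_u$ between $0$ and the length of the $u$th chain, do the following.
\begin{enumerate}
\item Round each chain with $g_u=\lfloor\delta K_u\rfloor+1$. Let $\bar y$ represent the set of all rounded nodes.
\item Run the test of Proposition \ref{prop:test} on every pair $(h,y)$ with $0\le y\le\bar y$.
\item Set $F_0(0)=0$ and $F_0(z)=\infty$ for $z\ne0$. For $h=1,\ldots,M$ and $0\le z\le\bar y$, compute
\[F_h(z)=\min\nolimits_y\{F_{h-1}(z-y)+c_h|y|\}\]
over the $y\le z$ for which $(h,y)$ was accepted.
\item If $F_M(\bar y)$ is finite and at most $\beta$, partition the rounded nodes accordingly. Give each entity the subset and sequence returned by its test.
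\end{enumerate}
Return the policy found that allocates the most nodes.
\end{algorithm}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Fix an integer $\kappa\ge1$ and a rational $\varepsilon\in(0,1)$. On instances of Problem \ref{problem} of width at most $\kappa$, Algorithm \ref{alg:alloc} with $\delta=\varepsilon/3$ returns a $(1-\varepsilon)$-optimal policy in polynomial time. No further condition is needed on the rates, initial health values, costs, budget, or number of entities.
\end{theorem}
\begin{proof}
There are at most $(N+1)^\kappa$ vectors $(K_u)$. Since $K_u/g_u<1/\delta$, each rounded instance has at most $q=\lceil\kappa/\delta\rceil$ types. Step 2 makes at most $M(N+1)^q$ polynomial-time tests, and Step 3 takes $O(M(N+1)^{2q})$ arithmetic operations. The running time is therefore polynomial.

Every policy produced in Step 4 respects the budget, and it repairs all its allocated nodes by Proposition \ref{prop:test} and Lemma \ref{lem:group}. Consider the iteration in which $K_u$ counts the nodes of the $u$th chain in an admissible allocation of $J^*$ nodes. Then
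\[
\textstyle|\bar y|=\sum_u(K_u-\lfloor\delta K_u\rfloor)\ge(1-\delta)J^*.
\]
By Lemma \ref{lem:group}, all the rounded nodes can be allocated admissibly. The test accepts each set in that allocation, so Step 4 produces a policy. Its reward is at least $(1-2\delta)|\bar y|\ge(1-3\delta)J^*$.
\end{proof}

\begin{remark}
The degree of the polynomial in Theorem \ref{thm:main} grows rapidly with $\kappa/\varepsilon$, so we do not claim that Algorithm \ref{alg:alloc} is practical. The next section removes this dependence in the setting of Theorem 2 of \cite{source}.
\end{remark}

\section{Policies for Homogeneous Rates with $\Delta_{dec}\ge\Delta_{inc}^h$}
The following is Assumption 2 of \cite{source} without the requirement of equal costs. We call $1-v_0^j$ the \textit{damage} of node $j$.

\begin{assumption}\label{assum}
For all $j$ and $h$, we have $\Delta_{dec}^j=\Delta_{dec}$ and $\Delta_{inc}^{j,h}=\Delta_{inc}^h$, and both $n_h=\Delta_{dec}/\Delta_{inc}^h$ and $(1-v_0^j)/\Delta_{inc}^h$ are positive integers.
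\end{assumption}

Under this assumption $\mathcal{V}$ is a single chain, and rounding preserves the assumption. By Theorem 3 of \cite{gehlot_tac}, an optimal sequence for an entity is the non-jumping one that takes its nodes in increasing order of damage. That paper also derives the linear condition \eqref{eq:linear} below. Our observation is that this condition is convex in suitable counts of nodes.

Let $d_1<\cdots<d_q$ be the possible damages, and put $d_0=0$. The \textit{profile} of a set is the vector $x$ in which $x_i$ counts the nodes of damage at least $d_i$. Define $\Omega_h(0)=0$ and $\Omega_h(r)=(n_h+1)^{r-1}$ for integers $r\ge1$, and interpolate linearly. Let
\[
L_h(x)=\textstyle\sum_{i=1}^q(d_i-d_{i-1})\,\Omega_h(x_i).
\]

\begin{lemma}\label{lem:load}
Under Assumption \ref{assum}, a set with profile $x$ is repairable by $h$ if and only if $L_h(x)<1$. The function $L_h$ is convex and nondecreasing in each coordinate.
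\end{lemma}
\begin{proof}
Let the damages in the set be $\eta_1\le\cdots\le\eta_k$. If the $r$th node has health $1-E_r>0$ when it is reached, its repair takes exactly $E_r/\Delta_{inc}^h$ steps, an integer by Assumption \ref{assum}. Meanwhile each waiting node loses $n_hE_r$, unless it fails. Hence $E_r=\eta_r+n_h\sum_{i<r}E_i$. These numbers increase with $r$, so the set is repairable if and only if
\begin{equation}\label{eq:linear}
E_k=\eta_k+\textstyle\sum_{i<k}n_h(n_h+1)^{k-1-i}\eta_i<1.
\end{equation}
The $r$th largest damage has coefficient $\Omega_h(r)-\Omega_h(r-1)$ in \eqref{eq:linear}, and it equals $\sum_{i:x_i\ge r}(d_i-d_{i-1})$. Exchanging the sums gives $E_k=L_h(x)$. Finally, the slopes $1,n_h,n_h(n_h+1),\ldots$ of $\Omega_h$ are positive and nondecreasing.
\end{proof}

Let $\mathcal{X}_h$ consist of the integer vectors with $N\ge x_1\ge\cdots\ge x_q\ge0$ and $L_h(x)<1$. We do not require that enough nodes of each damage exist. By Lemma \ref{lem:load}, rounding down each coordinate of a convex combination of members of $\mathcal{X}_h$ gives a member of $\mathcal{X}_h$. Let
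\[
\mathcal{Z}=\{(x^1,\ldots,x^M):x^h\in\mathcal{X}_h,\ \textstyle\sum_hc_hx_1^h\le\beta\}.
\]

\begin{lemma}\label{lem:oracle}
Given $w\in\mathbb{Z}^q$, one can maximize $w\cdot\sum_hx^h$ over $\mathcal{Z}$ in time polynomial in the input size and $\|w\|_1$.
\end{lemma}
\begin{proof}
We use dynamic programming over objective values, as for the knapsack problem. For one entity, choose $x_1,\ldots,x_q$ in order. For each $i$ and each value of the triple $(x_1,x_i,\sum_{r\le i}w_rx_r)$, store the least value of the first $i$ terms of $L_h$. This determines all pairs $(x_1,w\cdot x)$ that occur in $\mathcal{X}_h$. Then go through the entities in order, storing the least cost of each partial objective value. All objective values are integers of magnitude at most $MN\|w\|_1$.
\end{proof}

Algorithm \ref{alg:additive} builds a fractional allocation with the perceptron update, which we analyze by the classical argument of \cite{novikoff}. As in \cite{lenstra}, passing to a vertex then leaves few fractional choices.

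\begin{algorithm}
\caption{Allocation by averaging profiles}\label{alg:additive}
For $K=1,\ldots,N$, do the following.
\begin{enumerate}
\item Take the $(K,g)$-rounding with $g=\lceil\sqrt K\rceil$. Let $d_1<\cdots<d_q$ be its damages, $\pi$ the profile of all its nodes, and $\sigma=q(MN)^2$.
\item Set $w^0=0$. For $s=1,\ldots,\sigma$, let $(x^{h,s})_h\in\mathcal{Z}$ maximize $w^{s-1}\cdot\sum_hx^h$, and set $w^s=w^{s-1}+\pi-\sum_hx^{h,s}$.
\item Find a vertex of the polytope of $\lambda\ge0$ satisfying
\begin{gather*}
\textstyle\sum_s\lambda_{h,s}=1\ \ (h\in\mathcal{W}),\qquad \sum_{h,s}\lambda_{h,s}c_hx_1^{h,s}\le\beta,\\
\textstyle\sum_{h,s}\lambda_{h,s}x_i^{h,s}\ge\pi_i-1\ \ (1\le i\le q).
\end{gather*}
If it is empty, go to the next $K$.
\item Put $\hat x^h=\lfloor\sum_s\lambda_{h,s}x^{h,s}\rfloor$ and $\hat x_{q+1}^h=0$. Give entity $h$ exactly $\hat x_i^h-\hat x_{i+1}^h$ \textit{places} of size $d_i$.
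\item Discard the $q+1$ most damaged rounded nodes (all, if there are fewer). For each $r$, allocate the $r$th most damaged remaining node to the owner of the $r$th largest place.
\end{enumerate}
Return the largest allocation found, or the empty one if none is found. Each entity repairs its nodes healthiest first.
\end{algorithm}

\begin{theorem}\label{thm:additive}
Suppose Assumption \ref{assum} holds. For arbitrary costs, budget and number of entities, Algorithm \ref{alg:additive} runs in polynomial time, respects the budget, and obtains a reward of at least $J^*-2\sqrt{J^*}-1$.
\end{theorem}
\begin{proof}
Each coordinate of $w^s-w^{s-1}$ has magnitude at most $MN$. Thus $\|w^s\|_1\le q\sigma MN$, and Step 2 takes polynomial time by Lemma \ref{lem:oracle}. Step 3 is a linear program of polynomial size.

Consider any iteration that reaches Step 4. Besides nonnegativity there are at most $M+q+1$ constraints, so the vertex has at most that many positive coordinates. Every entity has at least one, so at most $q+1$ entities have more than one. Only these are affected by rounding down, each by less than $1$ in every coordinate. Hence $\sum_h\hat x_i^h>\pi_i-1-(q+1)$, and by integrality
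\[
\textstyle\sum_h\hat x_i^h\ge\max\{0,\pi_i-q-1\}.
\]
The left side counts places of size at least $d_i$. The right side counts the nodes of damage at least $d_i$ that remain in Step 5. Each remaining node therefore receives a place whose size is at least its damage. Since $\hat x^h\in\mathcal{X}_h$, entity $h$ could repair nodes whose damages equal the sizes of all its places. By Lemma \ref{lem:replace}, it can repair the original nodes allocated to it, and so it does so by taking the healthiest first. The cost is at most $\sum_hc_h\hat x_1^h\le\beta$. As $q\le K/g\le\sqrt K$, the reward is at least
\[
(K-g+1)-(q+1)\ge K-2\sqrt K-1.
\]

It remains to show that the polytope is nonempty for $K=J^*$, where we may assume $J^*\ge1$. By Lemmas \ref{lem:group} and \ref{lem:load}, some member of $\mathcal{Z}$ has sum $\pi$. The maximization in Step 2 then gives $w^{s-1}\cdot(w^s-w^{s-1})\le0$, so
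\[
\|w^s\|_2^2\le\|w^{s-1}\|_2^2+q(MN)^2.
\]
It follows that $\|w^\sigma\|_2\le\sigma$. Since $\sigma^{-1}\sum_{h,s}x^{h,s}=\pi-w^\sigma/\sigma$ and each $(x^{h,s})_h$ respects the budget, the point $\lambda_{h,s}=1/\sigma$ lies in the polytope.
\end{proof}

\begin{corollary}\label{cor:eptas}
Under Assumption \ref{assum}, for rational $\varepsilon\in(0,1/2]$, a $(1-\varepsilon)$-optimal policy can be found in time $(1/\varepsilon)^{O(1/\varepsilon)}$ times a fixed polynomial in the input size.
\end{corollary}
\begin{proof}
Return the better of two policies. The first is that of Algorithm \ref{alg:additive}. If $J^*\ge9/\varepsilon^2$, it loses at most $3\sqrt{J^*}\le\varepsilon J^*$. For the second, run Algorithm \ref{alg:alloc} on the single chain with $\delta=\varepsilon$, only for $K<9/\varepsilon^2$, and with the exact test of Lemma \ref{lem:load}. If $J^*<9/\varepsilon^2$, its reward is at least $(1-\varepsilon)J^*$, because the test discards no nodes. Each iteration involves at most $(9/\varepsilon^2+1)^{1/\varepsilon}$ vectors $y$.
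\end{proof}

The next example shows that these guarantees cannot come from a sharper analysis of the online policy in \cite{source}.

\begin{example}
Take $M\ge2$ identical entities, $\beta=\infty$, and all rates equal to $\Delta=2^{-M}$. Let $M$ nodes have health $1-\Delta$ and $M-1$ nodes have health $\Delta$. The online policy begins with the $M$ healthy nodes, and the others fail after one step. However, one entity can repair all the healthy nodes, since \eqref{eq:linear} reads $2^{M-1}\Delta<1$. Each other entity can then save one of the remaining nodes. The online policy thus attains the ratio $M/(2M-1)$, which tends to $1/2$.
\end{example}

\section{Limits on Polynomial-Time Policies}
We use two known hardness results. Numerical three-dimensional matching is strongly NP-complete \cite{garey}. Its input consists of positive integers $x_i,y_i,z_i<B$ for $1\le i\le M$, with total $MB$, and it asks whether they can be split into $M$ triples of sum $B$ with one number of each kind. Also, finding a largest disjoint subfamily of a family of triples, in which every element occurs at most three times, is NP-hard to approximate within some constant factor \cite{kann,arora}.

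\begin{theorem}\label{thm:hard}
Both statements below hold with equal costs and $\beta=\infty$.
\begin{enumerate}
\item Problem \ref{problem} is strongly NP-hard under Assumption \ref{assum}, even if all rates are equal. Unless P $=$ NP, no algorithm finds $(1-\varepsilon)$-optimal policies for these instances in time polynomial in the input size and $1/\varepsilon$.
\item For some $\varepsilon_0>0$, finding a $(1-\varepsilon_0)$-optimal policy is NP-hard when the width is unrestricted, even if $v_0^j=0.9$, $\Delta_{dec}^j=0.1$ and $\Delta_{inc}^{j,h}\in\{0.05,0.1\}$ for all $j,h$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, take an instance of numerical three-dimensional matching. Use $M$ entities and set all rates to $\Delta=1/(22B+1)$. Create three kinds of nodes, with damages $3B+x_i$, $4B+2y_i$ and $10B+2z_i$ in units of $\Delta$. Call the value of $E_k$ in \eqref{eq:linear}, in these units, the \textit{load} of a set. A set is repairable if and only if its load is at most $22B$. The load of three nodes is the sum of their damages plus the smallest one. For one node of each kind this is $20B+2(x+y+z)$, so a solution of the matching instance lets us repair all $3M$ nodes.

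Conversely, suppose all nodes are repaired. Four nodes have load above $(4+2+1+1)3B=24B$, so every entity has exactly three. The nodes of the first kind are strictly less damaged than all others. The total load is thus at least the total damage plus the damage of the first kind, which is $22MB$. Equality must hold. Therefore every load is $22B$ and every entity has exactly one node of the first kind. Two nodes of the third kind would give a load above $26B$, so every entity has one node of each kind, and $x+y+z=B$ in every triple. All numbers in the reduction are polynomially bounded in $B$, which proves strong NP-hardness. Since rewards are integers, a $(1-\varepsilon)$-optimal policy with $\varepsilon=1/(N+1)$ is optimal. This completes the first statement.

For the second, take $M$ triples in which every element occurs at most three times, and let $\nu$ be the largest number of disjoint ones. Each triple meets at most six others, so $\nu\ge M/7$. Create an entity for each triple, a node for each element, and $3M$ extra nodes. An entity has repair rate $0.1$ on the elements of its own triple and $0.05$ on every other node.

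When repair rates do not exceed deterioration rates, every repairable set is repaired by a non-jumping sequence (Theorem 1 of \cite{gehlot_tac}). A node first reached at time $t$ has not failed if and only if $t+1<10$. Repairing it multiplies $t+1$ by $2$ if it belongs to the entity's triple, and by $3$ otherwise. An entity can therefore repair any three nodes, and never five. It repairs four exactly when the first three form its triple. Using the extra nodes, we get $J^*=3M+\nu\le22\nu$.

In a policy of reward $J$, at least $J-3M$ entities are allocated their own triples, and these triples are disjoint. A $(1-\varepsilon)$-optimal policy thus yields at least $\nu-\varepsilon J^*\ge(1-22\varepsilon)\nu$ disjoint triples. Finding these is NP-hard for a small enough constant $\varepsilon$.
\end{proof}

\section{Summary}
For instances of bounded width, we showed that budgeted multi-agency recovery can be approximated within any fixed factor below $1$ in polynomial time, for all costs and all relative sizes of the rates. Under Assumption \ref{assum}, a polynomial-time policy loses at most $2\sqrt{J^*}+1$ nodes, while exact optimization is strongly NP-hard. It remains open whether this loss can be made polylogarithmic, whether the running time of Corollary \ref{cor:eptas} extends to all instances of bounded width, and what the best ratio is for unrestricted width.

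\end{document}
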